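# A Sharp Threshold for the Pointwise Sign Consistency of the Smooth LASSO in Function-on-Function Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-LASSO of Centofanti, Fontana, Lepore and Vantini is a locally sparse spline estimator of the coefficient function in function-on-function regression. It is shown here to be pointwise sign consistent without any irrepresentable condition and without Gaussian errors. The predictor may have a Brownian, integrated Brownian or Matérn covariance, or more generally an elliptic covariance operator of order $-2a$, $a>1/2$. With $M_1$ knots in the predictor argument, the threshold for the regularization parameter is proved to be of exact order $n^{1/2}M_1^{1/2-a}$, polynomially below the classical level $n^{1/2}$. As a consequence, a single tuning makes the estimator both pointwise sign consistent and minimax rate optimal in the supremum norm. No thresholding, reweighting or nonconvex penalty is needed.

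## 1. Introduction

Function-on-function (FoF) linear regression explains each value of a random response curve by the whole trajectory of a random predictor curve. We consider the model

$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n.\tag{1}$$

The pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$, where $X$ and $\varepsilon$ are independent, centred, measurable processes with covariance functions $K_X$ and $K_\varepsilon$. The set $\{\beta=0\}$ is called the *null region*.

Much of the optimality theory for (1) concerns quadratic losses; see Imaizumi and Kato (2018) for estimation, and Lian (2015) and Yan and Yao (2026) for prediction. Dette and Tang (2021) developed sup-norm inference for a reproducing kernel estimator, with minimax optimality in a prediction norm. Babii (2020) derived uniform bounds for Tikhonov estimators in functional regression. Chen and Christensen (2018) obtained optimal sup-norm rates in the related problem of instrumental regression. These estimators are not locally sparse.

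For a scalar response, locally sparse estimators were proposed by James et al. (2009), Zhou et al. (2013) and Lin et al. (2017). The last two use the nonconvex SCAD penalty to identify the null region. Koltchinskii and Minsker (2014) proved oracle inequalities for an $L^1$ penalty. For the FoF model, Centofanti et al. (2020) introduced the S-LASSO, and Bernardi et al. (2021) subsequently proposed an overlapping group LASSO.

Centofanti et al. (2020) state two asymptotic results in terms of the knot numbers $M_1,M_2$ and the regularization parameter $\lambda_L$. Their Theorem 2 gives the sup-norm rate $(M_1M_2/n)^{1/2}$ when $\lambda_L=o(M_1^{-1}M_2^{-1})$. Their Theorem 3 gives pointwise sign consistency under Gaussian errors, an irrepresentable condition, a minimum signal condition and $\lambda_L\gg n^{1/2}M_1M_2$. The two results therefore never apply to the same tuning. Both also assume an eigenvalue bound that is incompatible with their other assumptions (Remark 1).

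Multivariate theory suggests that some of these restrictions should be unavoidable. An irrepresentable condition is essentially necessary for the LASSO to recover all signs (Zhao and Yu, 2006). In fixed dimension, the tuning that gives the optimal rate does not give consistent selection (Zou, 2006). Exact support recovery also typically fails in deconvolution on fine grids (Duval and Peyré, 2015).

We show that these obstacles disappear for *pointwise* sign consistency in the functional model. Our main result, Theorem 2, identifies the exact penalty level at which the unmodified S-LASSO becomes pointwise sign consistent off the boundary of the null region. It places no restriction on the sign pattern of $\beta$. The level is low enough for the shrinkage bias to stay within the minimax sup-norm error. To our knowledge, neither conclusion was previously available for an $L^1$-penalized functional regression estimator.

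Section 2 recalls the estimator and introduces the relevant scales. Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material at the end of the paper.

## 2. Methodology

### 2.1 The S-LASSO estimator

For $\iota=1,2$, put $h_\iota=1/(M_\iota+1)$ and $N_\iota=M_\iota+k_\iota$. Let $\psi^s=(\psi^s_l)_{l\le N_1}$ and $\psi^t=(\psi^t_j)_{j\le N_2}$ be the B-spline bases on $[0,1]$ of fixed orders $k_1,k_2$, with $M_1,M_2$ equally spaced interior knots. Each basis sums to one. Let $D_s,D_t$ be the diagonal matrices of the integrals of the basis functions. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

For a matrix $B$, set $\beta_B(s,t)=\psi^s(s)^TB\psi^t(t)$. The S-LASSO estimator, in the form computed by Centofanti et al. (2020), is $\hat\beta_{SL}=\beta_{\hat B}$, where $\hat B$ minimizes

$$\sum_{i=1}^n\Big\|Y_i-\int_0^1X_i(s)\beta_B(s,\cdot)ds\Big\|^2+\lambda_s\|\mathcal L_s\beta_B\|^2+\lambda_t\|\mathcal L_t\beta_B\|^2+\lambda_L\sum_{l,j}(D_s)_{ll}(D_t)_{jj}|B_{lj}|.\tag{2}$$

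Here $\mathcal L_s,\mathcal L_t$ are linear differential operators in $s$ and $t$, with bounded coefficients and orders $m_s<k_1$ and $m_t<k_2$.

### 2.2 The scales of the problem

Let $a>1/2$ be the degree of ill-posedness defined in C.2 below, and put

$$\sigma_n=(nh_1^{2a+1})^{-1/2},\qquad \Lambda_n=\tfrac12h_1\sigma_n\lambda_L,\qquad \mu_n=h_1\sigma_n^2\big(\lambda_sh_1^{-2m_s}+\lambda_th_2^{-2m_t}\big).$$

The quantity $\sigma_n$ is the order of the standard error of one unpenalized spline coefficient. The normalized regularization parameter is

$$\Lambda_n\asymp\frac{\lambda_L}{n^{1/2}M_1^{1/2-a}},$$

and $\mu_n$ measures the effect of the roughness penalties.

**Remark 1.** Let $\mathbf X$ have rows $x_i^T=(\langle X_i,\psi_l^s\rangle)_l$, and let $W_s,W_t$ be the Gram matrices of the two bases. Centofanti et al. (2020) assume that $\|X\|\le c$, that $M_1,M_2\to\infty$, and that the eigenvalues of $W_t\otimes n^{-1}\mathbf X^T\mathbf X$ are bounded away from zero.

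By the Cauchy–Schwarz inequality, $|x_i|^2\le h_1\|X_i\|^2$. Also, the row sums of $W_t$ are at most $h_2$. Every eigenvalue of the Kronecker product is therefore at most $c^2h_1h_2\to0$. The eigenvalue assumption must thus be replaced, and we replace it by conditions on $K_X$.

## 3. Theoretical Properties of the S-LASSO Estimator

We use the following conditions.

**C.1.** Either $\|X\|$ is almost surely bounded, or $E\|X\|^2<\infty$ and $E\langle X,f\rangle^4\le C(E\langle X,f\rangle^2)^2$ for all $f\in L^2(0,1)$.

**C.2.** For some $a>1/2$,

$$K_X(s,u)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\omega(s-u)}q(s,\omega)\,d\omega,\qquad s,u\in[0,1].$$

Here $|\partial_s^j\partial_\omega^kq(s,\omega)|\le C_k(1+|\omega|)^{-2a-k}$ for $j=0,1$ and all $k\ge0$, and $\operatorname{Re}q(s,\omega)\ge c|\omega|^{-2a}$ for $|\omega|\ge C$.

**C.3.** For all $\zeta\in C_c^\infty(0,1)$ and $f\in L^2(0,1)$, one has $\langle\zeta,f\rangle^2\le C\|\zeta\|_{H^a(\mathbb R)}^2E\langle X,f\rangle^2$, where $H^a$ is the Sobolev space.

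**C.4.** The function $\beta$ belongs to the class $\mathcal H$ of functions whose sections $\beta(\cdot,t)$ and $\beta(s,\cdot)$ have Hölder norms of orders $p_1$ and $p_2$ bounded by a given positive constant. Here $1/2<p_1\le k_1$ and $1/2\le p_2\le k_2$.

**C.5.** $\sup_tE\varepsilon(t)^4<\infty$.

**C.6.** For some $\delta>0$,

$$M_1^{-p_1}+M_2^{-p_2}+\mu_n=O(\sigma_n\sqrt{\log n}),\qquad \sigma_n^2M_1=O(n^{-\delta}),\qquad \sigma_n^2M_2=O(1).$$

C.1 covers bounded predictors and Gaussian ones. C.2 prescribes the singularity of $K_X$ on the diagonal. Any $C^\infty$ kernel can be absorbed into $q$, by extending it to compact support and taking a Fourier transform. C.3 is a quantitative identifiability condition.

The following covariances satisfy C.2 and C.3.

* *Matérn, including Ornstein–Uhlenbeck.* Here $q=c(\omega_0^2+\omega^2)^{-a}$, for any $a>1/2$. C.3 is the Cauchy–Schwarz inequality in the frequency domain.
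* *Brownian motion integrated $r\ge0$ times.* The covariance is a polynomial plus $(-1)^{r+1}|s-u|^{2r+1}/\{2(2r+1)!\}$, so $a=r+1$. C.3 follows from $r+1$ integrations by parts.
* *Either of these plus an arbitrary $C^\infty$ covariance.* In particular, the correlation between predictor values in the null and non-null regions can be arbitrarily close to one.

The first result bounds the estimation error for every value of $\lambda_L$.

**Theorem 1.** *Under C.1–C.6, the minimizer of (2) is unique with probability tending to one, and, uniformly over $\beta\in\mathcal H$,*

$$\|\hat\beta_{SL}-\beta\|_\infty=O_p\big\{\sigma_n(\sqrt{\log n}+\Lambda_n)\big\}.$$

The bound of Centofanti et al. (2020) multiplies the coefficient standard error by $(M_1M_2)^{1/2}$. For $\Lambda_n=O(\sqrt{\log n})$, Theorem 1 replaces this factor by $\sqrt{\log n}$.

For sign consistency we add two conditions.

**C.7.** $K_\varepsilon$ is continuous, and $K_\varepsilon(t,t)>0$ for $0<t<1$.

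**C.8.** $\Lambda_n=O(n^\kappa)$ for every $\kappa>0$.

**Theorem 2.** *Assume C.1–C.8.*

*(i) If $\Lambda_n\to\infty$, then at every $(s,t)\in(0,1)^2$ not on the boundary of the null region,*

$$\Pr\{\operatorname{sign}\hat\beta_{SL}(s,t)=\operatorname{sign}\beta(s,t)\}\to1.\tag{3}$$

*(ii) If $\Lambda_n\not\to\infty$, then (3) fails at every $(s,t)\in(0,1)^2$ interior to the null region.*

At a null point, (3) says that the estimate is exactly zero. If the boundary of the null region has zero area, dominated convergence shows that in case (i) the area with an incorrect sign tends to zero in probability.

The two theorems combine as follows.

**Corollary 1.** *Assume C.1–C.5 and C.7, and choose*

$$M_1\asymp\Big(\frac n{\log n}\Big)^{\frac1{2p_1+2a+1}},\quad M_2\asymp M_1^{p_1/p_2},\quad \lambda_L\asymp M_1^{p_1+1}\log n,\quad \mu_n=O(M_1^{-p_1}).$$

*Then the conclusion of Theorem 2(i) holds, and, uniformly over $\mathcal H$,*

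$$\|\hat\beta_{SL}-\beta\|_\infty=O_p(r_n),\qquad r_n=\Big(\frac{\log n}n\Big)^{\frac{p_1}{2p_1+2a+1}}.$$

*This rate is minimax. Specifically, suppose that $\varepsilon$ is Gaussian and its Cameron–Martin space contains a nonzero $p_2$-Hölder function, as for Brownian errors. Then, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\beta\in\mathcal H}\Pr(\|\check\beta-\beta\|_\infty\ge cr_n)\ge\tfrac12,$$

*where the infimum is over all estimators.*

**Remark 2.** Theorem 2 does not contradict the necessity results quoted in the Introduction. With probability tending to one, $\hat B$ has false nonzero entries near every interior null point (Step 4 of the proof). They are, however, so scattered that a prescribed point is unlikely to be affected.

For a Brownian predictor and a scalar response, the problem resembles total variation denoising, and the false entries correspond to the knots of a taut string (Mammen and van de Geer, 1997). The proof extends this picture to general $a$. It first shows that false entries have vanishing density. It then compares two copies of the experiment with shifted noise, to show that no particular index is favoured.

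## 4. Conclusion

For the predictors considered here, the S-LASSO becomes pointwise sign consistent when $\lambda_L$ exceeds the order $n^{1/2}M_1^{1/2-a}$, whatever the sign pattern of $\beta$. At a factor $\sqrt{\log n}$ above this threshold, it also attains the minimax sup-norm rate.

The analysis makes no claim about signs on the boundary of the null region or of the domain. It does not cover infinitely smooth covariances, or the regime in which the roughness penalties rather than the knots provide the main regularization. The tuning depends on $a$, $p_1$ and $p_2$, and a data-driven choice remains to be studied.

## Supplementary Material

### A. Preliminaries

Write $h=h_1$, $L=1/h$, $\sigma=\sigma_n$, $\Lambda=\Lambda_n$ and $\mu=\mu_n$. Fix an integer $m\ge2a+2$. The positive constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$ and may change between occurrences. By C.6, $\sigma\lesssim n^{-c}$ and $n^c\lesssim M_1,M_2\lesssim n$. We take $n$ large, and abbreviate "with probability tending to one" to w.h.p.

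**Fourier notation.** We use $\hat g(\theta)=\int g(x)e^{-\mathrm i\theta x}dx$. The *symbol* of a sequence $(v_r)$ is $\sum_rv_re^{-\mathrm ir\theta}$. Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$.

Write $F\in\mathcal F_\gamma$ if $F$ is $2\pi$-periodic, smooth off $2\pi\mathbb Z$, and $|F^{(k)}(\theta)|\le C_k|\theta|^{\gamma-k}$ for $0<|\theta|\le\pi$ and all $k$. For $\gamma>0$, its Fourier coefficients satisfy

$$|F_r|\lesssim(1+|r|)^{-1-\gamma}.\tag{4}$$

To see this, bound the contribution of $\chi(r\theta)F(\theta)$ directly and integrate the rest by parts.

**Rescaling.** Put $q_h(x,\theta)=h^{-2a}q(hx,\theta/h)$. For $g\in L^1(\mathbb R)$, define

$$\mathcal Kg(x)=\frac1{2\pi}\int e^{\mathrm i\theta x}q_h(x,\theta)\hat g(\theta)\,d\theta,\qquad x\in[0,L].$$

On $[0,L]^2$ this operator has kernel $h^{1-2a}K_X(hx,hy)$. By C.2,

$$|\partial_x^j\partial_\theta^kq_h|\le C_kh^j|\theta|^{-2a-k}\quad(j=0,1),\qquad \operatorname{Re}q_h\ge c|\theta|^{-2a}\quad(|\theta|\ge Ch).\tag{5}$$

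Since $K_X$ is real, we may assume that $q(s,-\omega)=\overline{q(s,\omega)}$.

After the change of scale, C.3 reads $\langle\zeta,f\rangle^2\lesssim\langle\mathcal Kf,f\rangle\int(h^2+\theta^2)^a|\hat\zeta|^2$. Hence, for $\zeta\in C_c^\infty(0,L)$, $f\in L^2(0,L)$ and $1\le\rho\le L$,

$$|\langle\zeta,f\rangle|\lesssim\rho^{-a}\big(\|\zeta\|+\rho^m\|\zeta^{(m)}\|\big)\langle\mathcal Kf,f\rangle^{1/2}.\tag{6}$$

**Lemma 1.** *If $g$ is supported within a bounded distance of $y$ and is orthogonal to all polynomials of degree less than $m$, then $|\mathcal Kg(x)|\lesssim\|g\|_{L^1}(1+|x-y|)^{-2}$.*

*Proof.* For $k\le2$, the $k$-th derivative of $G(\theta)=e^{\mathrm i\theta y}\hat g(\theta)$ is bounded by $C\|g\|_{L^1}\min(1,|\theta|)^{m-k}$. By (5), $q_hG$ and its first two $\theta$-derivatives have $L^1$ norms of order $\|g\|_{L^1}$. Integrate by parts zero or two times. ∎

**Splines in $t$.** The matrix $W_t/h_2$ is banded with spectrum in $[c,C]$. The inverse of such a matrix decays exponentially (Demko et al., 1984), so for some $\vartheta<1$,

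$$|(W_t^{-1})_{jj'}|\lesssim h_2^{-1}\vartheta^{|j-j'|}.\tag{7}$$

Let $\pi_j(g)=\langle g,(W_t^{-1}\psi^t)_j\rangle$ be the $j$-th coefficient of the $L^2$ projection of $g$ onto the spline space. The function $(W_t^{-1}\psi^t)_j$ has integral one and bounded $L^1$ norm, and it decays exponentially at scale $h_2$ away from $jh_2$. Thus the projection is bounded in the supremum norm, and $E\pi_j(\varepsilon)^4\lesssim1$ by C.5. Put $U=W_tD_t^{-1}$.

**Splines in $s$.** Let $Q_0$ be a bounded local quasi-interpolant reproducing polynomials of degree less than $k_1$ (de Boor, 2001, Chapter XII). Divide $[0,1]$ into blocks of between $k_1+m$ and $2(k_1+m)$ knot intervals. Each block contains the supports of $m$ consecutive cardinal B-splines. Their moment matrix against polynomials of degree less than $m$ is invertible, because it is a triangular transform of a Vandermonde matrix.

Adding to $Q_0g$ a suitable combination of these B-splines in each block defines a spline $Qg$ with three properties:

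* $g-Qg$ is orthogonal to polynomials of degree less than $m$ on every block;
* the $l$-th coefficient of $Qg$ is bounded by $C\sup_{|s-lh|\le Ch}|g(s)|$;
* $\|g-Qg\|_\infty\lesssim h^{p_1}$ on $p_1$-Hölder balls.

Set $\beta_j(s)=\pi_j(\beta(s,\cdot))$ and $e_j=\beta_j-Q\beta_j$. Let the $j$-th column of $\tilde B$ contain the coefficients of $Q\beta_j$. Then

$$\max_{l,j}|\tilde B_{lj}|\lesssim1,\qquad \max_j\|e_j\|_\infty\lesssim h^{p_1},\qquad \|\beta-\beta_{\tilde B}\|_\infty\lesssim h^{p_1}+h_2^{p_2}.\tag{8}$$

### B. The inverse of the population design matrix

Let $\varphi_l(x)=\psi_l^s(hx)$, and put

$$A=h^{-2a-1}E(x_1x_1^T)=(\langle\varphi_i,\mathcal K\varphi_l\rangle)_{i,l}.$$

The next lemma shows that $A^{-1}$ is asymptotically local, however strong the correlations in $X$ may be. Its proof uses the classical device of freezing the coefficients of an elliptic operator. Related pointwise estimates for boundary element methods are due to Rannacher and Wendland (1985).

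**Lemma 2.** *One has $A\succeq cI$, and $H=A^{-1}$ satisfies $\max_i\sum_j|H_{ij}|\lesssim1$.*

*Moreover, let $s_0\in(0,1)$ and $|l_0-s_0L|\lesssim1$. There is a real even $\tau\in\mathcal F_{2a}$, with $\tau(\theta)\gtrsim|\theta|^{2a}$ on $[-\pi,\pi]$, such that*

$$\max_{|i-l_0|\le\sqrt L}\ \sum_{j\in\mathbb Z}|H_{ij}-\tau_{j-i}|\lesssim L^{-c}.\tag{9}$$

*Here $H$ is extended by zero.*

*Proof.* **Step 1: coercivity.** Let $f$ be a spline on $[0,L]$. Let $\zeta_0\ge0$ be a fixed nonzero smooth 1-periodic function vanishing near the integers. Apply (6) with $\zeta=\zeta_0f$ and $\rho=1$. Equivalence of norms on polynomials gives $\|f\|^2\lesssim\langle\mathcal Kf,f\rangle$. Stability of the B-spline basis then gives $A\succeq cI$.

The splines $f_j=\sum_lH_{lj}\varphi_l$, extended by zero, therefore satisfy

$$\|f_j\|_\infty\lesssim1,\qquad \langle\mathcal Kf_j,f_j\rangle=H_{jj}\lesssim1,\qquad \langle\mathcal K\varphi_l,f_j\rangle=\delta_{lj}.\tag{10}$$

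**Step 2: a local inverse.** Let $\varphi$ be the cardinal B-spline supported on $[-k_1,0]$, and put $\varphi_l^\circ=\varphi(\cdot-l)$ for $l\in\mathbb Z$. Then $\varphi_l^\circ=\varphi_l$ for $k_1\le l\le L$.

Fix $\gamma$ with $(a+1/2)^{-1}<\gamma<1$. Consider an index $i$ for which $d_i=\min(i,L-i)$ exceeds a large constant, and put $\rho=\rho_i=d_i^\gamma$. Define periodic functions by

$$g_i(\theta)=\sum_{r\in\mathbb Z}q_h(i,\theta+2\pi r)|\hat\varphi(\theta+2\pi r)|^2,\qquad V_i(\theta)=\frac{1-\chi(\rho\theta)}{g_i(\theta)},\qquad|\theta|\le\pi.$$

By (5), $|g_i^{(k)}|\lesssim|\theta|^{-2a-k}$, and $\operatorname{Re}g_i\gtrsim|\theta|^{-2a}$ for $1/\rho\le|\theta|\le\pi$. Hence $V_i\in\mathcal F_{2a}$, uniformly in $i$. Its coefficients $v_r^i$ are real. Put $v=\sum_rv_r^i\varphi_{i+r}^\circ$, and

$$\Psi(x)=\frac1{2\pi}\int e^{\mathrm i\theta(x-i)}q_h(i,\theta)V_i(\theta)\hat\varphi(\theta)\,d\theta,\qquad \Phi(x)=\frac1{2\pi}\int e^{\mathrm i\theta(x-i)}\frac{\chi(\rho\theta)}{\overline{\hat\varphi(\theta)}}\,d\theta.$$

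Periodization gives $\langle\Psi+\Phi,\varphi_l^\circ\rangle=\delta_{il}$ for every $l\in\mathbb Z$.

The amplitude $q_hV_i\hat\varphi$ vanishes within $1/\rho$ of $2\pi\mathbb Z$, and

$$|\partial_\theta^k(q_hV_i\hat\varphi)|\lesssim(1+|\theta|)^{-2a}\operatorname{dist}(\theta,2\pi\mathbb Z)^{-k}.\tag{11}$$

Integration by parts gives, for all integers $k,D\ge0$,

$$|\Psi(x)|\lesssim\rho^D|x-i|^{-D},\qquad |\Phi^{(k)}(x)|\lesssim\rho^{-1-k}(1+|x-i|/\rho)^{-D}.$$

Since $\gamma<1$, both $|\Psi|$ and $|\Phi|$ have integral $O(d_i^{-2})$ over $|x-i|\ge d_i/4$. The noncardinal B-splines in $f_j$ are supported in this set and have bounded coefficients. Consequently,

$$H_{ij}=\langle\Phi,f_j\rangle+\langle\mathcal Kv,f_j\rangle-\langle R_i,f_j\rangle+O(d_i^{-2}),\qquad R_i=\mathcal Kv-\Psi.\tag{12}$$

**Step 3: the three terms in (12).** For the first term, apply (6) to $\zeta(x)=\chi(4(x-i)/d_i)\Phi(x)$. This function satisfies $\|\zeta^{(k)}\|\lesssim\rho^{-1/2-k}$, so (10) gives

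$$|\langle\Phi,f_j\rangle|\lesssim\rho^{-a-1/2}+d_i^{-2}\lesssim d_i^{-1-c}.$$

For the second term, let $(u_r)$ have symbol $V_i(\theta)(1-e^{-\mathrm i\theta})^{-m}$. Then

$$v=\sum_ru_r\kappa_{i+r},\qquad \kappa_l=\sum_{k=0}^m(-1)^k\binom mk\varphi^\circ_{l+k}.$$

Lemma 1 gives $|\langle\mathcal K\kappa_l,f_j\rangle|\lesssim1$. Also $|u_r|\lesssim\rho^{m+D}|r|^{-D}$ for every $D$, so $\sum_{|r|>d_i/2}|u_r|\lesssim d_i^{-2}$. The terms with $|r|\le d_i/2$ form a combination of the $\varphi_l$ whose coefficients are $v^i_{l-i}+O(d_i^{-2})$. By (10),

$$\langle\mathcal Kv,f_j\rangle=v^i_{j-i}+O(d_i^{-2}).$$

For the third term, the amplitude of $R_i(x)$ is $\{q_h(x,\theta)-q_h(i,\theta)\}V_i\hat\varphi$. By (5), it satisfies (11) with an additional factor $h|x-i|$. Integrating by parts once or three times gives

$$|R_i(x)|\lesssim h\log L\,(1+|x-i|/L^\gamma)^{-2}.$$

Thus $\sup_i\int_0^L|R_i|+\sup_x\sum_i|R_i(x)|\lesssim L^{-c}$. Altogether,

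$$|H_{ij}-v^i_{j-i}|\lesssim d_i^{-1-c}+\int_0^L|R_i||f_j|.\tag{13}$$

**Step 4: summation.** Sum (13) over $i$, using (4). Only a bounded number of indices were excluded in Step 2, and their entries are bounded. We obtain

$$\sum_i|H_{ij}|\le C+CL^{-c}\sum_i|H_{ij}|.$$

Since $H$ is symmetric, this proves the first assertion.

It follows that $\sum_j|f_j(x)|\lesssim1$. For $|i-l_0|\le\sqrt L$ we have $d_i\asymp L$. Summing (13) over $j$, and using (4) for the remaining $j\in\mathbb Z$, gives $\sum_j|H_{ij}-v^i_{j-i}|\lesssim L^{-c}$.

Put $\tilde\tau(\theta)=V_{l_0}(\theta)+\chi(\rho_{l_0}\theta)|\theta|^{2a}$. On $|\theta|\le CL^{-\gamma}$, the function $V_i-\tilde\tau$ and its derivative are $O(L^{-\gamma(2a-1)})$. Elsewhere the function equals $1/g_i-1/g_{l_0}$, and both it and its derivative are $O(h|i-l_0|)$. By Parseval's identity and the Cauchy–Schwarz inequality, its coefficients have $\ell^1$ norm $O(L^{-c})$. Hence (9) holds with $\tilde\tau$.

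Symmetry of $H$ now gives $|\tilde\tau_r-\tilde\tau_{-r}|\lesssim L^{-c'}$ for $|r|\le\sqrt L$ and some $c'\in(0,1)$. Use this for $|r|\le L^{c'/2}$ and (4) for larger $|r|$. We get $\sum_r|\tilde\tau_r-\tilde\tau_{-r}|\lesssim L^{-c}$, so (9) also holds with $\tau=\operatorname{Re}\tilde\tau$. Finally, $\tau\gtrsim|\theta|^{2a}$ because $\operatorname{Re}(1/g_{l_0})=\operatorname{Re}g_{l_0}/|g_{l_0}|^2$. ∎

### C. Proof of Theorem 1

**The sample design.** Let $z_i=h^{-a-1/2}H^{1/2}x_i$, so that $Ez_iz_i^T=I$. Either alternative in C.1 gives

$$E|z_1|^4\lesssim h^{-2a-1}=n\sigma^2,\qquad E|z_1|^2\|X_1\|^2\lesssim N_1.\tag{14}$$

In the bounded case, use $|z_1|^2\lesssim h^{-2a}$ and $E|z_1|^2=N_1$. In the other case, use $E|z_1|^4\lesssim N_1^2$ and $E\|X\|^4<\infty$.

By a second moment bound, $\hat G=n^{-1}\sum_iz_iz_i^T$ differs from $I$ by $O_p(\sigma)$ in Frobenius norm. Hence (2) is strictly convex w.h.p. The matrix

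$$\hat H=(\sigma^2\mathbf X^T\mathbf X)^{-1}=H^{1/2}\hat G^{-1}H^{1/2}$$

then satisfies

$$\max_l\sum_{l'}|\hat H_{ll'}-H_{ll'}|=O_p(\sigma\sqrt{N_1})=O_p(n^{-c}).\tag{15}$$

**The optimality conditions.** Let $R_s,R_t$ be the Gram matrices of $\mathcal L_s\psi^s$ and $\mathcal L_t\psi^t$. Put

$$P=\sigma^2(\lambda_sR_s\hat B+\lambda_tW_s\hat BR_tW_t^{-1}),\qquad \Gamma_{lj}=\langle\varphi_l,\mathcal K[e_j(h\,\cdot)]\rangle.$$

Define matrices $\Xi,\Xi'$ by their columns,

$$\Xi_{\cdot j}=n^{-1/2}\sum_iz_i\pi_j(\varepsilon_i),\qquad \Xi'_{\cdot j}=n^{-1/2}\sum_i\{z_i\langle X_i,e_j\rangle-Ez_i\langle X_i,e_j\rangle\}.$$

We have $\pi_j(Y_i)=x_i^T\tilde B_{\cdot j}+\langle X_i,e_j\rangle+\pi_j(\varepsilon_i)$. Multiply the Karush–Kuhn–Tucker equation of (2) by $\sigma\hat H/2$ on the left and by $W_t^{-1}$ on the right. This gives

$$\frac{\hat B-\tilde B}\sigma=H^{1/2}\hat G^{-1}(\Xi+\Xi')+\hat H\,\frac{\Gamma-P}\sigma-\Lambda\hat HZU^{-1}.\tag{16}$$

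Here $Z$ is $D_s/h$ times a subgradient of the entrywise $\ell^1$ norm at $\hat B$. Thus

$$|Z_{lj}|\le1,\qquad Z_{lj}=\operatorname{sign}\hat B_{lj}\quad\text{if }\hat B_{lj}\ne0\text{ and }k_1\le l\le L.\tag{17}$$

By (7), the entries of $ZU^{-1}$ are bounded. The usual bounds on derivatives of B-splines give

$$|P_{lj}|\lesssim\mu\max_{|l'-l|<k_1}\sum_{j'}\vartheta^{|j-j'|}|\hat B_{l'j'}|.\tag{18}$$

Applying Lemma 1 to $e_j$ on each block $I$ gives

$$|\Gamma_{lj}|\lesssim\sum_I\{1+\operatorname{dist}(l,I/h)\}^{-2}\sup_I|e_j|\lesssim h^{p_1}.\tag{19}$$

**The stochastic terms.** For independent random vectors $y_i\in\mathbb R^d$, symmetrization and Hoeffding's inequality give Nemirovski's inequality,

$$E\max_k\Big|\sum_i(y_{ik}-Ey_{ik})\Big|^2\lesssim\log(2d)\,E\max_k\sum_iy_{ik}^2.\tag{20}$$

Apply it to each row of $\Xi'$ and sum over rows. By (8), (14) and $p_1>1/2$,

$$E\max_j|\Xi'_{\cdot j}|^2\lesssim N_1h^{2p_1}\log n\lesssim n^{-c}.\tag{21}$$

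Next, the $(l,j)$ entry of $H^{1/2}\hat G^{-1}\Xi$ is $\sum_ic_{il}\pi_j(\varepsilon_i)$, where $(c_{il})_l=n^{-1/2}H^{1/2}\hat G^{-1}z_i$. These weights satisfy $\max_l\sum_ic_{il}^2=\max_l\hat H_{ll}=O_p(1)$. By (14), they also satisfy $\sum_{i,l}c_{il}^4=O_p(\sigma^2)$.

Condition on the predictors. Bounding a maximum by the largest mean plus the square root of the sum of the variances gives

$$E\Big[\max_{l,j}\sum_ic_{il}^2\pi_j(\varepsilon_i)^2\,\Big|\,X_1,\dots,X_n\Big]\lesssim\max_l\hat H_{ll}+\Big(N_2\sum_{i,l}c_{il}^4\Big)^{1/2}=O_p(1).$$

By (20), the entries of $H^{1/2}\hat G^{-1}\Xi$ are therefore uniformly $O_p(\sqrt{\log n})$.

Combining these bounds with Lemma 2, (15) and (16) yields

$$\max_{l,j}|\hat B_{lj}-\tilde B_{lj}|\le O_p\{\sigma(\sqrt{\log n}+\Lambda)+h^{p_1}\}+O_p(\mu)\max_{l,j}|\hat B_{lj}|.$$

Since $\mu\to0$ and $\tilde B$ is bounded, the left side is $O_p\{\sigma(\sqrt{\log n}+\Lambda)\}$ by C.6. The theorem follows from (8), because the B-splines are nonnegative and sum to one. All bounds are uniform over $\mathcal H$. ∎

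### D. Proof of Theorem 2

Since $\sigma(\sqrt{\log n}+\Lambda)\to0$, Theorem 1 proves (3) wherever $\beta\ne0$. Fix $(s_0,t_0)\in(0,1)^2$ in a neighbourhood of which $\beta$ vanishes. Let $(l_0,j_0)$ be any of the at most $k_1k_2$ index pairs with $\psi^s_{l_0}(s_0)\psi^t_{j_0}(t_0)\ne0$. Put

$$\nu=\max(\log n,\Lambda^2),\qquad J=\exp\{(\log n\,\log\nu)^{1/2}\},\qquad \mathcal W=\{(l,j):|l-l_0|\le J,\ |j-j_0|\le J\}.$$

By C.8, $J=n^{o(1)}$, and $J$ eventually exceeds every fixed power of $\nu$.

We work with arrays indexed by $\mathbb Z\times\{1,\dots,N_2\}$, and extend $Z$ by zero. Let $T$ and $S$ be the convolutions in the first index with symbols $\tau$ and $\sqrt\tau\in\mathcal F_a$. They are symmetric, have summable kernels, and satisfy $T=S^2$. Let $\Sigma$ be the covariance matrix of $(\pi_j(\varepsilon))_j$.

**Lemma 3.** *On an enlarged probability space there is an array $\xi$ with independent $N(0,\Sigma)$ rows such that*

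$$b:=S\xi-\Lambda TZU^{-1}\quad\text{satisfies}\quad\max_{(l,j)\in\mathcal W}|\hat B_{lj}/\sigma-b_{lj}|=O_p(n^{-c}).\tag{22}$$

*Proof.* Call $(l,j)$ *near* if $(lh_1,jh_2)$ lies in a sufficiently small fixed neighbourhood of $(s_0,t_0)$. By (7) and the locality of $Q$, both $\tilde B_{lj}$ and $e_j(s)$ are $O(e^{-cM_2})$ on a slightly larger neighbourhood.

For near indices, (19) gives $\Gamma_{lj}=O(h^{p_1+1})$. Also, (18) and the coefficient bound in Section C give $P_{lj}=O_p(\mu\sigma\sqrt\nu)$. Thus $(\Gamma-P)/\sigma$ is uniformly $O_p(n^{-c})$ on near indices. It is uniformly $O_p(\sqrt{\log n})$ on all indices.

By (4), (9) and (15), the rows of $\hat H$ with $|l-l_0|\le J$ have $\ell^1$ mass $O_p(n^{-c})$ outside the near range. The middle term of (16) is therefore $O_p(n^{-c})$ on $\mathcal W$.

The term containing $\Xi'$ is negligible by (21). Replacing $\hat G^{-1}$ by $I$ costs $O_p(\sigma\sqrt{N_1J})=O_p(n^{-c})$ on $\mathcal W$. Replacing $\hat H$ by $T$ in the last term also costs $O_p(n^{-c})$. Hence, uniformly on $\mathcal W$,

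$$\hat B/\sigma=H^{1/2}\Xi-\Lambda TZU^{-1}+O_p(n^{-c}).$$

We now use Yurinskii's coupling (Pollard, 2002, Section 10.4). It states that a sum of independent centred $d$-vectors $y_i$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $C\varrho(1+|\log\varrho|/d)$, where $\varrho=d\eta^{-3}\sum_iE|y_i|^3$.

For the restriction of $H^{1/2}\Xi$ to $\mathcal W$, we have $d=n^{o(1)}$ and $\sum_iE|y_i|^2\lesssim d$. By (14), $\sum_iE|y_i|^4\lesssim d^2\sigma^2$. Thus $\sum_iE|y_i|^3\lesssim d^{3/2}\sigma$, and the coupling error is $O_p(n^{-c})$.

The resulting Gaussian vector has covariances $H_{ll'}\Sigma_{jj'}$. By (9), these differ by $O(n^{-c})$ from the covariances $\tau_{l-l'}\Sigma_{jj'}$ of $S\xi$. Positive semidefinite matrices satisfy $\|C_1^{1/2}-C_2^{1/2}\|_{op}\le\|C_1-C_2\|_{op}^{1/2}$, so these two Gaussian vectors can also be coupled within $O_p(n^{-c})$. Gluing the couplings proves the lemma. ∎

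By C.7 and (7), each of

$$\pi_{j_0}(\varepsilon),\qquad \sum_j\pi_j(\varepsilon)U_{jj_0},\qquad \sum_j\pi_j(\varepsilon)\psi_j^t(t_0)\tag{23}$$

has variance tending to $K_\varepsilon(t_0,t_0)>0$. Indeed, each integrates $\varepsilon$ against a function that has integral one, has bounded $L^1$ norm, and concentrates at $t_0$.

#### Proof of (ii)

Pass to a subsequence on which $\Lambda$ is bounded. By (22), $\hat\beta_{SL}(s_0,t_0)/\sigma$ is the sum of a centred Gaussian variable, a term bounded by a deterministic constant, and $o_p(1)$.

The Gaussian variance is the variance of the third variable in (23), multiplied by

$$\frac1{2\pi}\int_{-\pi}^\pi\tau(\theta)\Big|\sum_l\psi_l^s(s_0)e^{-\mathrm il\theta}\Big|^2d\theta.$$

This integral is bounded below, because the modulus is at least $1/2$ for $|\theta|\le1/(2k_1)$. Therefore $\Pr\{\hat\beta_{SL}(s_0,t_0)\ne0\}$ is bounded away from zero along the subsequence. ∎

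#### Proof of (i)

Translate the first index so that $l_0=0$. By (17), it suffices to prove that $\Pr(|Z_{0j_0}|=1)\to0$.

Fix $\alpha$ with $1/2<\alpha<\min(a,1)$, and define

$$\rho_0=\nu^{1/(a-1/2)},\qquad \rho_1=\rho_0^2,\qquad \rho_2=\nu^3\rho_1,\qquad \ell=\big\lceil(\nu^2\rho_2^{a+1})^{1/(\alpha-1/2)}\big\rceil.$$

All these scales are bounded by fixed powers of $\nu$, and $\ell\ge\rho_2$. For a small constant $\kappa>0$, introduce the weights and inner product

$$w_l=(1+|l|/\ell)^{-3/2},\qquad w_j'=\frac{(D_t)_{jj}}{h_2}e^{-2\kappa|j-j_0|},\qquad \langle V,V'\rangle_*=\sum_{l,j}w_lw_j'V_{lj}V'_{lj}.$$

The total weight is of order $\ell$.

By (17) and (22), w.h.p.

$$Z_{lj}=\operatorname{sign}b_{lj}\quad\text{for all }(l,j)\in\mathcal W\text{ with }|b_{lj}|>n^{-c}.\tag{24}$$

Also, $E|b_{lj}|\lesssim\sqrt\nu$ for all indices, and the weight outside $\mathcal W$ is smaller than every negative power of $\nu$. Hence

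$$0\le\langle1,|b|\rangle_*-\langle Z,b\rangle_*=O_p(\nu^{-D})\quad\text{for every }D.\tag{25}$$

The same argument proves (25) for the shifted arrays $Z^r_{lj}=Z_{l+r,j}$ and $b^r_{lj}=b_{l+r,j}$. The probability bounds are uniform in $0\le r\le\ell$.

**Step 1: a weighted energy inequality.** Let $V$ be any array with entries in $[-2,2]$. For an array $V'$ with $\|V'\|_*<\infty$, symmetry of $S$ gives

$$\langle V,SV'\rangle_*=\langle SV+\mathcal E,V'\rangle_*,\qquad \mathcal E_{lj}=\sum_rS_r\Big(\frac{w_{l-r}}{w_l}-1\Big)V_{l-r,j}.\tag{26}$$

By (4), $|S_r|\lesssim(1+|r|)^{-1-a}$. For $|r|\le(\ell+|l|)/2$, we have $|w_{l-r}/w_l-1|\lesssim(|r|/\ell)^\alpha$, so these terms contribute $O(\ell^{-\alpha})$. The other terms contribute at most

$$C\ell^{-a}+Cw_l^{-1}\ell(\ell+|l|)^{-1-a}\lesssim\ell^{-a}.$$

Therefore $\|\mathcal E\|_*\lesssim\ell^{1/2-\alpha}$.

For the second index, put $\Omega=D_tW_t^{-1}D_t/h_2$ and $\Theta=\operatorname{diag}(e^{-\kappa|j-j_0|})$. Then $\Omega\succeq cI$, and (7) gives $\|\Theta^{-1}\Omega\Theta-\Omega\|_{op}\lesssim\kappa$. For $\kappa$ small, every row vector $x$ thus satisfies

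$$\sum_jw_j'x_j(xU^{-1})_j=(x\Theta)(\Theta^{-1}\Omega\Theta)(x\Theta)^T\ge c\sum_jw_j'x_j^2.$$

By (7), right multiplication by $U^{-1}$ is also bounded for $\|\cdot\|_*$. Taking $V'=SVU^{-1}$ in (26) and using Young's inequality gives

$$\langle V,TVU^{-1}\rangle_*\ge c\|SV\|_*^2-C\ell^{1-2\alpha}.\tag{27}$$

**Step 2: $b$ is small on average.** Apply (26) and (27) with $V=Z$. Since $\Lambda\ell^{1-2\alpha}\le1$,

$$\langle Z,b\rangle_*\le(\|SZ\|_*+C)\|\xi\|_*-c\Lambda\|SZ\|_*^2+C\lesssim\frac{\|\xi\|_*^2}\Lambda+\|\xi\|_*+1.$$

We have $E\|\xi\|_*^2\lesssim\ell$ and $\Lambda\to\infty$. Together with (25), this gives

$$\langle1,|b|\rangle_*=o_p(\ell).\tag{28}$$

**Step 3: few indices are nearly active.** We claim that

$$\frac1\ell\sum_{r=1}^\ell\Pr(|Z_{rj_0}|\ge1-1/\nu)\to0.\tag{29}$$

Let $\bar b$ and $\bar\xi$ be the $j_0$-th columns of $bU$ and $\xi U$. Then

$$\bar b=S\bar\xi-\Lambda TZ_{\cdot j_0}.$$

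By (23), the entries of $\bar\xi$ are independent Gaussian variables with variance bounded below. Since $U$ is banded and bounded, (28) gives $\sum_lw_l|\bar b_l|=o_p(\ell)$.

Fix an integer $R$. Split $\{1,\dots,\ell\}$ into blocks of length $R$, discarding fewer than $R$ indices. Call a block *crowded* if more than $2m$ of its indices satisfy $|Z_{rj_0}|\ge1-1/\nu$. A crowded block contains $m+1$ such indices at which $Z_{rj_0}$ has the same sign.

For each set of $m+1$ indices in a block $I$, choose a unit vector $v$ supported on that set and orthogonal to all polynomials of degree less than $m$. Its symbol $\hat v$ vanishes to order $m$ at zero. Let $y$ have symbol $\hat v/\tau$. Then $Ty=v$. Applying (4) after a translation gives

$$|y_l|\le C_R\{1+\operatorname{dist}(l,I)\}^{-2}.$$

The variable $\sum_ly_l(S\bar\xi)_l$ is Gaussian, with variance at least $c\int_{-\pi}^\pi|\hat v|^2/\tau\gtrsim1$.

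Suppose that $I$ is crowded, and take $v$ supported on the $m+1$ indices identified above. Since $\sum_lv_l=0$, we have $\Lambda|\sum_lv_lZ_{lj_0}|\lesssim\Lambda/\nu\le\nu^{-1/2}$. Consequently,

$$\Big|\sum_ly_l(S\bar\xi)_l\Big|\le Q_I+C\nu^{-1/2},\qquad Q_I=C_R\sum_l\{1+\operatorname{dist}(l,I)\}^{-2}|\bar b_l|.$$

There are at most $2^R$ index sets in a block, and the Gaussian variables have bounded densities. For fixed $\eta>0$ and large $n$,

$$\Pr(I\text{ is crowded})\le\Pr(Q_I>\eta)+C2^R\eta.$$

Moreover, $\sum_IQ_I\le C_R'\sum_lw_l|\bar b_l|=o_p(\ell)$. The proportion of blocks with $Q_I>\eta$ therefore tends to zero in probability, and hence in mean. The upper limit of the left side of (29) is thus at most $2m/R+C2^R\eta$. Let $\eta\to0$ and then $R\to\infty$.

**Step 4: both signs occur near the origin.** We claim that w.h.p. there are indices $l_+,l_-$ with

$$|l_\pm|\le\nu\rho_1,\qquad Z_{l_+j_0}=1,\qquad Z_{l_-j_0}=-1.\tag{30}$$

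For $\rho\ge1$, let $G_\rho(l)=e^{-l^2/\rho^2}$. By Poisson summation, its symbol is $\rho\sqrt\pi\sum_re^{-\rho^2(\theta+2\pi r)^2/4}$. It follows that $\|SG_\rho\|_{\ell^2}^2\asymp\rho^{1-2a}$.

The symbol of $TG_\rho/\rho$ belongs to $\mathcal F_{2a}$ uniformly in $\rho$, and has $L^1$ norm $O(\rho^{-1-2a})$. By (4), $|(TG_\rho)_l|\lesssim\rho(\rho+|l|)^{-1-2a}$, so $\|TG_\rho\|_{\ell^1}\lesssim\rho^{1-2a}$.

By the definition of $b$ and (23), the sum $I(\rho)=\sum_lG_\rho(l)b_{lj_0}$ is therefore a centred Gaussian variable with standard deviation of exact order $\rho^{1/2-a}$, plus a term bounded by $C\Lambda\rho^{1-2a}$. Recall that $\rho_0^{1/2-a}=\nu^{-1}$, $\rho_1^{1/2-a}=\nu^{-2}$ and $\Lambda\le\nu^{1/2}$. Hence, w.h.p.,

$$|I(\rho_0)|\ge\nu^{-5/4},\qquad |I(\rho_1)|\le\nu^{-3/2}.$$

Since $G_{\rho_1}\ge G_{\rho_0}$, for either choice of sign we obtain

$$\sum_lG_{\rho_1}(l)\max(\pm b_{lj_0},0)\ge\tfrac12\big(|I(\rho_0)|-|I(\rho_1)|\big)\ge\nu^{-3/2}.$$

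The indices $|l|>\nu\rho_1$ contribute $O_p(\sqrt\nu\rho_1e^{-\nu^2})$ to this sum. So w.h.p. there are $|l_\pm|\le\nu\rho_1$ with $\pm b_{l_\pm j_0}\ge c\nu^{-3/2}/\rho_1$. Now (24) proves (30). By (22), the corresponding entries of $\hat B$ are nonzero.

**Step 5: from the average to a prescribed index.** Fix $1\le r\le\ell$. The shifted array $\xi^r$ has the same law as $\xi$. Using a regular conditional distribution, we can therefore construct $Z'$ such that $(Z',\xi^r)$ has the same law as $(Z,\xi)$. Put

$$b'=S\xi^r-\Lambda TZ'U^{-1},\qquad V=Z'-Z^r.$$

Then $b'-b^r=-\Lambda TVU^{-1}$. Since the entries of $Z'$ and $Z^r$ lie in $[-1,1]$, we have, entry by entry,

$$V(b'-b^r)\ge-(|b'|-Z'b')-(|b^r|-Z^rb^r).$$

Both pairs $(Z',b')$ and $(Z^r,b^r)$ satisfy (25). Hence $\Lambda\langle V,TVU^{-1}\rangle_*\le O_p(\nu^{-D})$ for every $D$. By (27), w.h.p.,

$$\|SV\|_*\lesssim\ell^{1/2-\alpha}.\tag{31}$$

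Let $u=V_{\cdot j_0}$. Let the sequences $f$ and $g$ have symbols $\chi(\rho_2\theta)$ and $\{1-\chi(\rho_2\theta)\}/\sqrt{\tau(\theta)}$ on $[-\pi,\pi]$. Then

$$u=f*u+g*(Su).$$

Scaling gives $\sum_k|f_{k+1}-f_k|\lesssim1/\rho_2$. Parseval's identity gives $\sum_k(1+k^2)g_k^2\lesssim\rho_2^{2a+2}$. For $|l|\le\ell$, we have $w_{l-k}^{-1}\lesssim1+k^2$. The Cauchy–Schwarz inequality and (31) thus give

$$|(g*Su)_l|\lesssim\rho_2^{a+1}\ell^{1/2-\alpha}\le\nu^{-2},\qquad |l|\le\ell.$$

It follows that

$$|u_l-u_0|\lesssim|l|/\rho_2+\nu^{-2}\lesssim\nu^{-2},\qquad |l|\le\nu\rho_1.$$

Apply (30) to $Z'$. At the resulting indices, $u_{l_+}=1-Z^r_{l_+j_0}\ge0$ and $u_{l_-}=-1-Z^r_{l_-j_0}\le0$. The last display then forces $|u_0|\lesssim\nu^{-2}$. In particular, $|Z'_{0j_0}-Z_{rj_0}|\le1/\nu$ w.h.p.

All the exceptional probabilities tend to zero uniformly in $r$. Therefore

$$\Pr(|Z_{0j_0}|=1)=\Pr(|Z'_{0j_0}|=1)\le\Pr(|Z_{rj_0}|\ge1-1/\nu)+o(1),$$

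uniformly in $1\le r\le\ell$. Averaging over $r$ and using (29) completes the proof. ∎

### E. Proof of Corollary 1

The stated choices give $\sigma^2\asymp M_1^{-2p_1}/\log n$ and $\Lambda\asymp\sqrt{\log n}$. Since $p_1>1/2$ and $p_2\ge1/2$, conditions C.6 and C.8 hold. Theorems 1 and 2 give the upper bound and sign consistency.

The lower bound is a standard multiple testing argument. Let $g$ be the function in the Cameron–Martin space of $\varepsilon$. Choose a nonzero $\zeta\in C_c^\infty(0,1)$ orthogonal to polynomials of degree less than $m$. Consider the zero function together with

$$\beta^{(l)}(s,t)=c_1h^{p_1}\zeta(s/h-l)g(t),\qquad l=0,\dots,L-1.$$

For small $c_1$, these functions belong to $\mathcal H$. Their pairwise sup-norm distances are at least $cc_1r_n$.

By the Cameron–Martin formula and Lemma 1, the Kullback–Leibler divergence of the sample under $\beta^{(l)}$ from the sample under zero is at most

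$$Cc_1^2nh^{2p_1+2a+1}\lesssim c_1^2\log L.$$

Choose $c_1$ so that this is at most $(\log L)/16$. By Fano's inequality, the largest error probability of any test between these hypotheses has lower limit at least $1/2$. An estimator with error below half the separation would identify the true hypothesis, which proves the claim. ∎
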